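\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ss}{\mathcal S^{\leftrightarrow}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Graphical Games and Term-by-Term Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{ACFa} on the graphical structure of the non-strategic, potential and harmonic components of a finite separable game. We expand the utilities in a product basis and split each term by a one-line identity. The decomposition theorem of \citet{CMOP} is not assumed and is obtained along the way. In the statement, separability has to refer to the symmetrized splitting: we show that the statement can fail for the original splitting, and that the symmetrized one is optimal when all players have at least two actions.
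\end{abstract}

\section{Introduction}

In a graphical game \citep{KLS}, a graph records whose actions can affect each player's utility. \citet{CMOP} proved that every finite game is, in a unique way, the sum of a non-strategic game, a normalized potential game and a normalized harmonic game. The main result of \citet[Theorem~4]{ACFa} says that this decomposition is local. If each player interacts separately with certain groups of her neighbours, then the potential and harmonic components link two players only if they were already adjacent or belong to a common group.

That paper contains no proofs, and a hypergraph version of the result is Theorem~4 of the companion paper \citep{ACFb}. The latter builds on the theorem of \citet{CMOP}, which in turn uses the Helmholtz decomposition of flows and Moore--Penrose inverses.\footnote{As we recall it, the companion proof applies the theorem of Candogan et al.\ to one auxiliary game per group and adds the results. We have not rechecked that proof. We credit it with the idea of reducing to local games by linearity.} Explicit formulas offer another route. \citet{Zhang} computes the components, for an unweighted notion of harmonicity, by means of group inverses. For action sets of equal size, \citet[Lemma~1 and Proposition~1]{Lin} solve the normal equation of the Hodge projection by diagonalizing the Laplacian, and deduce the case of pairwise interactions. They attribute the resulting formula to earlier work.

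All these routes obtain the potential component by solving a linear system, or by citing a theorem that does so. Our proof removes this step. We break the game into pieces in which a single player is paid a single product of functions of one variable. If her own action enters the product, the potential part of the piece pays the same fraction of it to every player involved, and the remainder is harmonic. Both claims are read off the definitions, and no outside player ever appears. The proof needs no flows, inner product, Laplacian or generalized inverse. The only fact it takes from linear algebra is that products of bases form a basis.

The expansion itself is classical. Grouping its terms by the players involved gives the decomposition of \citet{Hoeffding}. This was applied to games by \citet{Sandholm}, who showed that a game is potential exactly when the active players of each component have equal payoffs; see also \citet{Ui}. Explicit bases for decompositions of two-player games appear in \citet{HRB}. Our contribution is the direct argument based on identity \eqref{eq:split} below, which gives the existence and the locality of the decomposition together, for arbitrary finite action sets.

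One point in the original statement needs interpretation. It uses the same symbol $\mc S$ for the groups of the given game and for those of its components, although the components live on a larger graph. We let an interaction count for all of its participants, as in the undirected hypergraphs of \citet{ACFb}, and denote the resulting groups by $\Ss$. With this reading we prove the full equivalence (Theorem~\ref{thm:main}), which applies to every $\mc S$-separable game. If the groups are left unchanged, the statement is false in general (Section~\ref{sec:example}). When all players have at least two actions, no smaller change would do (Proposition~\ref{prop:sharp}).

\section{Graphical games and monomials}

\subsection{Graphs and splittings}

Let $\mc G$ be a directed graph without self-loops on a finite set $\mc V$, with out-neighbourhoods $\mc N_i$. A \emph{splitting} $\mc S$ of $\mc G$ gives each node $i$ a list of \emph{groups} $\mc S_i^1,\dots,\mc S_i^{k_i}$ with union $\mc N_i$. Groups may overlap or be empty. We call the sets $B_i^h=\{i\}\cup\mc S_i^h$ the \emph{blocks of $i$}.

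The undirected graph $\mc G^{\mc S}$ joins two distinct nodes whenever some block contains both. If all groups are singletons, it is the graph $\mc G^{\leftrightarrow}$ obtained by forgetting directions. If each $i$ has the single group $\mc N_i$, it is denoted by $\mc G^{\triangle}$.

The \emph{symmetrized splitting} $\Ss$ gives node $j$ the group $B\setminus\{j\}$ for every block $B$ of $\mc S$ that contains $j$. It is a splitting of $\mc G^{\mc S}$. It has the same blocks as $\mc S$, but each is now a block of all its members.

\subsection{Graphical and separable games}

Each player $i\in\mc V$ has a finite action set $\mc A_i$ of size $a_i\ge1$. A game $u$ is a vector of utilities $u_i:\mc X\to\R$, where $\mc X=\prod_i\mc A_i$. We write $x\sim_i y$ if the profiles $x$ and $y$ agree outside coordinate $i$.

A game is a \emph{$\mc G$-game} if each $u_i$ depends only on $x_i$ and $x_{\mc N_i}$, and $\mc G_u$ is the smallest graph with this property. A game is \emph{non-strategic} if, for each $i$, the utility $u_i$ does not depend on $x_i$. Games that differ by a non-strategic game are \emph{strategically equivalent}, and $\mc G_{[u]}$ is the intersection of the graphs $\mc G_v$ over all $v$ equivalent to $u$.

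A game is \emph{$\mc S$-separable} if its utilities have the form
\begin{equation}\label{eq:sep}
u_i=u_i^0+\sum_{h=1}^{k_i}u_i^h,
\end{equation}
where $u_i^0$ does not depend on $x_i$ and $u_i^h$ depends only on $x_{B_i^h}$. \citet{ACFa} formulate this definition for $\mc G$-games and ask that $u_i^0$ depend only on $x_{\mc N_i}$. For a $\mc G$-game this follows from \eqref{eq:sep}, so the definitions agree there. Every $\mc S$-separable game is $\Ss$-separable.

\subsection{Monomials and separability}

For each player $j$, fix a basis of $\R^{\mc A_j}$ consisting of the constant $1$ and of $a_j-1$ functions whose values sum to zero. A \emph{monomial} is a product
\[
m(x)=\prod_{j\in\mc V}m_j(x_j)
\]
with one factor from each basis. Its \emph{support} is $T_m=\{j:m_j\ne1\}$. For actions $\pm1$, one may take the usual monomials $\prod_{j\in T}x_j$.

Products of bases form a basis. Hence, for every $C\subseteq\mc V$, the monomials with support in $C$ are a basis of the functions that depend only on $x_C$. In particular, each $f:\mc X\to\R$ has a unique expansion $f=\sum_m\hat f(m)\,m$. We call the nonzero summands the \emph{terms} of $f$, and give each the support of its monomial. By construction:
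\begin{itemize}
\item[(M1)] $f$ depends only on $x_C$ if and only if all its terms have support in $C$;
\item[(M2)] if $j\in T_m$, then $\sum_{y\sim_j x}m(y)=0$ for all $x$.
\end{itemize}
A term of $u_i$ is \emph{strategic} if its support contains $i$.

\begin{lem}\label{lem:sep}
A game $u$ is $\mc S$-separable if and only if, for every $i$, each strategic term of $u_i$ has its support in a block of $i$.
\end{lem}

\begin{proof}
The monomial of a strategic term must occur in some summand of \eqref{eq:sep}. By (M1) this summand is not $u_i^0$, so the support lies in some $B_i^h$. Conversely, assign each strategic term to a block of $i$ containing its support, and put the other terms in $u_i^0$.
\end{proof}

\section{Decomposition of separable games}

A game $u$ is \emph{normalized} if $\sum_{y\sim_i x}u_i(y)=0$ for all $i$ and $x$. It is \emph{potential} \citep{MS} if some $\phi:\mc X\to\R$ satisfies $u_i(x)-u_i(y)=\phi(x)-\phi(y)$ whenever $x\sim_i y$. It is \emph{harmonic} \citep{CMOP} if
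\begin{equation}\label{eq:harm}
\sum_{i\in\mc V}\sum_{y\sim_i x}\bigl[u_i(x)-u_i(y)\bigr]=0\qquad\text{for all }x\in\mc X.
\end{equation}
For a normalized game, \eqref{eq:harm} reads $\sum_i a_iu_i=0$.

The case $\mc G=\mc G_{[u]}$ of the next result is Theorem~4 of \citet{ACFa}, read as explained in the introduction.

\begin{thm}\label{thm:main}
Let $\mc S$ be a splitting of a graph $\mc G$ on $\mc V$. A finite game $u$ is $\Ss$-separable if and only if $u=u_{\mc N}+u_{\mc P}+u_{\mc H}$ for
\begin{itemize}
\item a non-strategic $\mc G_u$-game $u_{\mc N}$,
\item a normalized, $\Ss$-separable, potential $\mc G^{\mc S}$-game $u_{\mc P}$, and
\item a normalized, $\Ss$-separable, harmonic $\mc G^{\mc S}$-game $u_{\mc H}$.
\end{itemize}
In particular, every $\mc S$-separable finite game has such a decomposition.
\end{thm}

\begin{proof}
For any splitting, the separable games form a vector space containing the non-strategic games. This proves the ``if'' part.

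Now let $u$ be $\Ss$-separable. Let $u_{\mc N}$ be obtained by deleting the strategic terms from each utility. By (M1), it is non-strategic and is still a $\mc G_u$-game.

Write $g\,e_T$ for the game that pays the function $g$ to each player in $T$ and zero to the others, and put $e_i=e_{\{i\}}$. Then $u-u_{\mc N}$ is the sum of the games $g\,e_i$, over all players $i$ and all strategic terms $g$ of $u_i$. The properties required of $u_{\mc P}$ and $u_{\mc H}$ are preserved by sums, so it suffices to decompose one such game. Let $T\ni i$ be the support of $g$, and write
\begin{equation}\label{eq:split}
g\,e_i=\lambda g\,e_T+g\,(e_i-\lambda e_T),
\qquad\text{where}\quad\lambda=\frac{a_i}{\sum_{j\in T}a_j}.
\end{equation}
Both games on the right pay multiples of $g$ to the players in $T$ and zero to the others. So they are normalized, by (M2). They are $\Ss$-separable $\mc G^{\mc S}$-games, because $g$ depends only on $x_T$ and $T$ lies in a block, by Lemma~\ref{lem:sep} applied to $\Ss$.

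The first game has potential $\lambda g$: the players in $T$ receive exactly $\lambda g$, while the others receive zero and cannot affect $g$. The second is harmonic, since its utilities weighted by the $a_j$ sum to $g\,(a_i-\lambda\sum_{j\in T}a_j)=0$.
\end{proof}

The rest of this section draws consequences and examines the statement.

\begin{rem}\label{rem:min}
By (M1), two games are strategically equivalent exactly when they have the same strategic terms, and each equivalence class contains a game with no other terms. Hence, for $j\ne i$, the pair $(i,j)$ is a link of $\mc G_{[u]}$ exactly when $j$ is in the support of a strategic term of $u_i$. Suppose that $u$ is separable for a splitting of some graph, and intersect each group of $i$ with the out-neighbourhood of $i$ in $\mc G_{[u]}$. By Lemma~\ref{lem:sep}, this gives a splitting of $\mc G_{[u]}$ for which $u$ is still separable. Thus one can always pass to $\mc G=\mc G_{[u]}$ before applying the theorem.
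\end{rem}

We next recover the decomposition of \citet{CMOP} and Corollaries~5 and~6 of \citet{ACFa}. A $\mc G$-game is \emph{pairwise-separable} if $u_i(x)=\sum_{j\in\mc N_i}u_{ij}(x_i,x_j)$ for all $i$.

\begin{cor}\label{cor:all}
Every finite game $u$ is, in exactly one way, the sum of a non-strategic game, a normalized potential game and a normalized harmonic game. The first is a $\mc G_u$-game and the other two are $\mc G_{[u]}^{\triangle}$-games. If $u$ is a pairwise-separable $\mc G$-game, these two are pairwise-separable $\mc G^{\leftrightarrow}$-games.
\end{cor}

\begin{proof}
By Remark~\ref{rem:min} and Lemma~\ref{lem:sep}, $u$ is separable for the splitting of $\mc G_{[u]}$ with one group per player, so Theorem~\ref{thm:main} applies. In the pairwise case use singleton groups. Then each $T$ in \eqref{eq:split} is contained in the pair of endpoints of a link, which gives the last assertion.

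For uniqueness, let $n+p+h=0$ be a decomposition of the zero game. Then $n$ is both non-strategic and normalized, so $n=0$ and $p=-h$ is harmonic. Let $x$ maximize a potential $\phi$ of $p$. By \eqref{eq:harm}, the nonnegative numbers $\phi(x)-\phi(y)$, for $i\in\mc V$ and $y\sim_i x$, sum to zero. So all these $y$ are maximizers too. Changing one coordinate at a time shows that $\phi$ is constant. Thus $p$ is non-strategic and normalized, and $p=h=0$.
\end{proof}

Adding up the identities \eqref{eq:split} also gives the components explicitly. For a monomial $m\ne1$, let
\begin{equation}\label{eq:mu}
\mu(m)=\frac{\sum_{i\in T_m}a_i\,\hat u_i(m)}{\sum_{i\in T_m}a_i}.
\end{equation}
Then
\begin{equation}\label{eq:formula}
(u_{\mc P})_j=\sum_{m:\,j\in T_m}\mu(m)\,m,
\qquad
(u_{\mc H})_j=\sum_{m:\,j\in T_m}\bigl(\hat u_j(m)-\mu(m)\bigr)\,m.
\end{equation}
When all $a_i$ are equal, the potential $\sum_{m\ne1}\mu(m)\,m$ of $u_{\mc P}$ is the one in \citet[Lemma~1]{Lin}. These formulas show that neither $\mc G^{\mc S}$ nor $\Ss$ can be improved.

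\begin{prop}\label{prop:sharp}
Assume that $a_i\ge2$ for all $i$, and let $\mc S$ be a splitting of $\mc G$. There is an $\mc S$-separable game $u$ with $\mc G_{[u]}=\mc G$ and $\mc G_{u_{\mc P}}=\mc G^{\mc S}$ that has the following property. If $u_{\mc P}$ is $\mc R$-separable for a splitting $\mc R$ of some graph, then so is every $\Ss$-separable game.
\end{prop}

\begin{proof}
For each block $B$ choose a monomial $m_B$ with support $B$, and let $u_i=\sum_h m_{B_i^h}$. This game is $\mc S$-separable, and $\mc G_{[u]}=\mc G$ by Remark~\ref{rem:min}. By \eqref{eq:mu} and \eqref{eq:formula}, $m_B$ has a positive coefficient in $(u_{\mc P})_j$ for every $j\in B$. Together with (M1) and Theorem~\ref{thm:main}, this gives $\mc G_{u_{\mc P}}=\mc G^{\mc S}$. If $u_{\mc P}$ is $\mc R$-separable, Lemma~\ref{lem:sep} places every $\mc S$-block containing $j$ inside an $\mc R$-block of $j$, and the claim follows.
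\end{proof}

Take $\mc R=\mc S$, still assuming $a_i\ge2$. The statement with the unsymmetrized splitting throughout can then hold for all games with $\mc G_{[u]}=\mc G$ only if $\mc S$-separability and $\Ss$-separability coincide. In that case it follows from Theorem~\ref{thm:main}. So the theorem also covers the literal statement for every splitting for which that statement is true.

\subsection{Example}\label{sec:example}

Consider three players with actions $\pm1$ on the complete graph $\mc G$. Let $\mc S$ give player $1$ the single group $\{2,3\}$, and give players $2$ and $3$ singleton groups. Put $g(x)=x_1x_2x_3$, and let $w$ be the coordination game $w_i(x)=x_i\sum_{j\ne i}x_j$.

The game $u=w+g\,e_1$ is $\mc S$-separable and has $\mc G_{[u]}=\mc G=\mc G^{\mc S}$. Its components, which are unique by Corollary~\ref{cor:all}, are
\[
u_{\mc N}=0,\qquad
u_{\mc P}=w+\tfrac13\,(g,\,g,\,g),\qquad
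u_{\mc H}=\tfrac13\,(2g,\,-g,\,-g).
\]
In the last two, player $2$ has a term with support $\{1,2,3\}$, so by Lemma~\ref{lem:sep} neither is $\mc S$-separable. Hence $\Ss$ cannot be replaced by $\mc S$ in the description of the components.

The game $u'=w+g\,e_2$ also has $\mc G_{[u']}=\mc G$. It is $\Ss$-separable, so it decomposes as in Theorem~\ref{thm:main}, but it is not $\mc S$-separable. Hence the equivalence needs $\Ss$ on both sides.

\section{Conclusion}

In a product basis, the decomposition of a finite game acts on each term separately. Identity \eqref{eq:split} spreads a term over the players whose actions appear in it, and over no one else. This proves that the decomposition exists and is local. It also explains the new links and the symmetrized splitting: a term that belonged to one player's utility reappears in the utilities of all its participants.

\end{document}
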